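# How much heteroskedasticity can one detection function detect?

Claude

*Autonomous unpublished manuscript*

**Abstract.** The heteroskedasticity test of Chown and Müller (2018) weights the residuals by a single "detection function" of the covariates. It is designed for scale functions that are correlated with this weight. We show that a deterministic detection function with three values turns it into an omnibus test. With $m$ covariates and $n$ observations, the test uniformly detects all scale functions in a Hölder ball of order $s$ whose distance from the constants is of larger order than $n^{-s/(4s+m)}$. No deterministic choice satisfying Lindeberg's condition does better. This rate is the square root of the classical minimax testing rate. The lower bound comes from an intrinsic bandwidth, which every detection function has and which limits its power at all smoothness levels at once. It follows that no detection function adapts to $s$, and that one which does not change with $n$ has no polynomial rate. We extend the results to missing responses, and determine the optimal rate among all tests that see the covariates only through $k$ groups.

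## 1. Introduction

A residual plot has only one horizontal axis. An analyst who checks for constant error variance in a regression with several covariates must therefore pick one function of the covariates, and may fear that heteroskedasticity unrelated to this function will go unnoticed. We study the formal counterpart of this concern in the model
$$Y=r(X)+\varepsilon,\qquad \varepsilon=\sigma(X)e. \tag{1.1}$$
Here $X$ has distribution $G$ on $[0,1]^m$. The variable $e$ is independent of $X$ and has mean zero, variance one and an unknown distribution function $F$. The null hypothesis $H_0$ says that $\sigma$ is constant.

Given $n$ independent observations and a non-constant *detection function* $\omega\in L_2(G)$, Chown and Müller (2018) reject $H_0$ for large values of
$$T_n=\sup_{t\in\mathbb R}\Big|n^{-1/2}\sum_{j=1}^n\hat W_j\mathbf 1[\hat\varepsilon_j\le t]\Big|.$$
The $\hat\varepsilon_j=Y_j-\hat r(X_j)$ are residuals, and the $\hat W_j$ are the values $\omega(X_j)$, standardised to have sample mean zero and sample variance one. Let $W=\{\omega-E\omega(X)\}/\{\operatorname{Var}\omega(X)\}^{1/2}$. The power is governed by
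$$\Delta(\omega,\sigma)=\sup_{t\in\mathbb R}\big|E[W(X)F(t/\sigma(X))]\big|. \tag{1.2}$$
Near the null hypothesis, (1.2) is to first order proportional to the absolute covariance of $W(X)$ and $\sigma(X)$. Chown and Müller conclude that $\omega$ should resemble $\sigma$, and they propose estimating it. We ask a different question: *what can be guaranteed if $\omega$ is chosen in advance, with no information about the shape of $\sigma$?*

The first-order calculation suggests that nothing can, since every $\omega$ is uncorrelated with some smooth non-constant $\sigma$. But (1.2) is not linear in $\sigma$. Errors whose covariates lie in a small window follow, approximately, a rescaled version of $F$. All errors together follow a scale mixture of $F$, which has a different shape. Comparing the window with the whole sample can therefore reveal heteroskedasticity anywhere in the covariate space.

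We show that a suitable window of width $h$ detects all $s$-smooth alternatives at distances of larger order than
$$h^s+n^{-1/4}h^{-m/4}. \tag{1.3}$$
Conversely, every detection function has a bandwidth $h$ for which, at polynomial rates, (1.3) is a lower bound for all $s$ in a given bounded range. The optimal choice of $h$ gives $n^{-s/(4s+m)}$.

Let us relate this to earlier work. Chown and Müller build on Stute, Xu and Zhu (2008). Their approach has been developed for many covariates by Tan, Guo and Zhu (2022) and by Hu, Li and Xia (2026). These articles obtain consistency under the condition that an analogue of (1.2) does not vanish, and they study local alternatives in a fixed direction. Bierens (1990) obtains consistency against each fixed alternative from almost every member of a family of weights, but the exceptional weights depend on the alternative. We know of no earlier uniform power guarantee for a single deterministic weight.

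Omnibus tests for heteroskedasticity use infinitely many weights (Zhu, Fujikoshi and Naito, 2001) or kernel smoothing (Dette, 2002; Zheng, 2009). The kernel tests detect local alternatives of order $n^{-1/2}h^{-m/4}$. Balancing this against $h^s$ gives $n^{-2s/(4s+m)}$, the classical minimax rate for detecting a smooth signal (Ingster and Suslina, 2003). Kotekal and Kundu (2023) establish that rate for heteroskedasticity with one equispaced covariate, $1/4<s<1/2$ and a sufficiently smooth mean. In terms of rates, therefore, one well-chosen detection function does with $n$ observations what a kernel test does with $\sqrt n$.

The idea that heterogeneity shows up, at second order, as a distortion of a *known* distribution is old; see Cox (1983) and Chesher (1984). Kotekal and Kundu use it for normal errors. In our test the window supplies the unknown reference distribution.

Section 2 states the main results and Section 3 treats missing responses. Section 4 considers arbitrary tests based on grouped covariates. The proofs are in Section 5, and Section 6 discusses limitations.

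## 2. Completely observed data

We use the following conditions on the covariates and errors.

**Assumption 1.** $G$ has a density $g$ on $[0,1]^m$ with $1/M\le g\le M$, for a known constant $M$.

**Assumption 2.** $F$ has a smooth density $f$ with $\sup_t(1+|t|)^{j+1}|f^{(j)}(t)|<\infty$ for all $j\ge0$.

Normal, logistic and Student errors satisfy Assumption 2. Our upper bounds use it only for $j\le1$.

Fix $L>1$ and an integer $\ell\ge2$, and consider smoothness levels $0<s\le\ell$. Let $\|\sigma\|_s$ be the Hölder norm: the largest supremum norm of a derivative of order at most $\lceil s\rceil-1$, plus the largest Hölder constant, with exponent $s-\lceil s\rceil+1$, of a derivative of that order. Put
$$\Sigma(s)=\{\sigma:\|\sigma\|_s\le L,\ \sigma\ge1/L\},\qquad d(\sigma)=\{\operatorname{Var}\sigma(X)\}^{1/2}.$$
A sequence of tests *has rate* $\rho_n^*$ over $\Sigma(s)$ if its power tends to one, uniformly over $\{\sigma\in\Sigma(s):d(\sigma)\ge\rho_n\}$, whenever $\rho_n/\rho_n^*\to\infty$.

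The detection function may depend on $n$, but not on the data. We call a sequence $\omega_n$ *regular* if it satisfies Lindeberg's condition,
$$E\big[W_n^2(X)\mathbf 1[|W_n(X)|>\eta\sqrt n]\big]\to0\quad\text{for all }\eta>0.$$
This is the usual requirement for a Gaussian limit, and it holds for every fixed $\omega$.

When $r$ is estimated from the test sample itself, $T_n$ is not asymptotically distribution free; see the corrigendum of Chown and Müller (2019) and the discussion in Tan et al. (2022). We avoid this difficulty with a pilot sample, and we do not use the limit theorems of the original article.

**Assumption 3.** The estimator $\hat r$ is computed from an independent pilot sample. Write $\hat a=\hat r-r$. There are numbers $\delta_n\to0$ and pilot events $A_n$ with $P(A_n)\to1$ such that, uniformly over $1/L\le\sigma\le L$ and for all $w\in L_2(G)$,
$$\sup_xE[\hat a^2(x)\mathbf 1_{A_n}]\le\frac{\delta_n}{\sqrt n},\qquad E\Big[\Big(\int w\hat a\,dG\Big)^2\mathbf 1_{A_n}\Big]\le\frac{\delta_n}{n}\int w^2dG.$$

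This covers known errors, $\hat r=r$. Lemma 1 verifies it for a piecewise polynomial estimator when $\|r\|_\beta<\infty$ for some $\beta>m$ and the pilot size $n'$ satisfies $n'/n\to\infty$. The ratio $n'/n$ may diverge arbitrarily slowly. Hence, for any distance of larger order than the rate computed from the *total* sample size, there is a split that detects it.

We now construct the detection function. Let $Q\subset[0,1]^m$ be any cube of side $h$, and let $Q'$ be the concentric cube of side $\theta h$. The constant $\theta\in(0,1/2]$ depends only on $m$, $\ell$ and $M$; it is specified in the proof of Lemma 4. Set
$$\omega_h=\mathbf 1_Q-2M^2\theta^{-m}\mathbf 1_{Q'}. \tag{2.1}$$
A constant can be added to make $\omega_h$ positive, without changing $T_n$. Let $B_0$ be the Brownian bridge and $b_\alpha$ the upper $\alpha$-quantile of $\sup|B_0|$.

**Theorem 1.** *Let Assumptions 1–3 hold, and use the detection function $\omega_{h_n}$ with $nh_n^m\to\infty$. Under $H_0$, $T_n$ converges in distribution to $\sup|B_0|$. For every $s\le\ell$, the test that rejects when $T_n>b_\alpha$ has rate*
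$$h_n^s+(nh_n^m)^{-1/4}$$
*over $\Sigma(s)$.*

**Remark 1 (the shape of the weight).** For $s\le1$ the proof works with the plain indicator $\mathbf 1_Q$. The test is then the two-sample Kolmogorov–Smirnov test of the window against the rest of the sample. For $s>1$, a steep slope of $\sigma$ inside the window could imitate the variation outside it. The two signs in (2.1) prevent this: a slope contributes more on the surround $Q\setminus Q'$ than on the centre $Q'$, and so it adds to the signal.

For the converse we attach a bandwidth to an arbitrary detection function. For $0<\tau\le1$ write
$$|\psi|_\tau=\max_{|i|\le\ell}\tau^{|i|}\|\partial^i\psi\|_\infty,$$
and define $h(\omega)\in(0,1]$ by
$$h(\omega)^{m/2}=\sup\{E[W(X)\psi(X)]:\ \psi\in C^\ell,\ |\psi|_1\le1\}. \tag{2.2}$$
Thus $h(\omega)$ measures how strongly $\omega$ can correlate with a smooth function.

**Theorem 2.** *Let Assumptions 1–3 hold. Let $\omega_n$ be any regular sequence, and put $h_n=h(\omega_n)$. Let $s\le\ell$ and $\eta>0$, and suppose that $\rho_n\to0$ and*
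$$\rho_n=o\big(\min\{h_n^s,n^{-\eta}\}+(nh_n^m)^{-1/4}\big). \tag{2.3}$$
*Then for large $n$ there are $\sigma_n\in\Sigma(s)$ with $d(\sigma_n)\ge\rho_n$ under which $T_n$ converges in distribution to $\sup|B_0|$. In particular, the power tends to the level $\alpha$.*

The entire weighted process has its null limit under these alternatives, so replacing the supremum by another continuous functional does not help. Theorem 2 holds for each $G$ and $F$, even if $\omega_n$ is chosen with knowledge of both.

The two theorems show that the functions (2.1) form a complete class for polynomial rates. If $h_n=O(n^{-c})$ for some $c>0$ and $nh_n^m\to\infty$, then $\omega_{h_n}$ does at least as well as $\omega_n$, for all $s\le\ell$ simultaneously.

**Corollary 1.** *Let Assumptions 1–3 hold and let $s\le\ell$.*

*(a) The optimal rate over $\Sigma(s)$ among regular sequences is $n^{-s/(4s+m)}$. It is attained by (2.1) with $h=n^{-1/(4s+m)}$.*

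*(b) No regular sequence attains the optimal rate for two different values of $s$.*

*(c) A detection function that does not depend on $n$ does not have rate $n^{-\eta}$ for any $\eta>0$.*

**Remark 2 (why the process matters).** A statistic of Breusch–Pagan type, based on $\sum_j\hat W_j\hat\varepsilon_j^2$, has no such property. For every $\omega$, its signal $E[W(X)\sigma^2(X)]$ vanishes for some $\sigma\in\Sigma(s)$ whose distance from the constants is bounded below independently of $\omega$. Lemma 3 shows that two truncated moments of the errors, of orders one and two, already carry the signal used in Theorem 1.

## 3. Responses missing at random

Suppose $Y$ is observed only when an indicator $\delta$ equals one, where $P(\delta=1\mid X,Y)=\pi(X)$ and $E\delta>0$. Let $G_1$ be the distribution of $X$ given $\delta=1$. Let $T_{n,c}$ be the statistic computed from the $N=\sum_j\delta_j$ complete cases, with $\hat r$ computed from the complete pilot cases.

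**Corollary 2.** *Theorems 1 and 2 and Corollary 1 hold for $T_{n,c}$, with $G_1$ in place of $G$ in the assumptions and definitions.*

This is an application of the transfer principle of Koul, Müller and Schick (2012). Given the indicators, the complete cases are an independent sample from (1.1) with covariate distribution $G_1$. Their number satisfies $N/n\to E\delta$ almost surely, so the proofs apply conditionally. The function (2.1) requires only a bound $M$ for the density of $G_1$. In particular, $\pi$ need not be estimated.

## 4. Grouped covariates

The function (2.1) divides the covariate space into three groups. One may wonder whether a different statistic could make better use of such a division, and what further groups would add. Grouping goes back to Goldfeld and Quandt (1965). It is also an instance of Chown and Müller's suggestion to replace $X$ by a single covariate $\xi(X)$.

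To isolate the effect of grouping, we let $r$ be known here, and we allow *any* test based on the pairs $(\xi_n(X_j),\varepsilon_j)$.

**Theorem 3.** *Let Assumption 1 hold, let $m/2<s\le\ell$ and $3\le k_n\le n^{m/(4s)}$, and put*
$$\rho_n^*=(nk_n)^{-s/(4s+m)}.$$

*(a) There are maps $\xi_n$ with at most $k_n$ values, and tests based on $(\xi_n(X_j),\varepsilon_j)$, with the following properties. The tests have asymptotic level $\alpha$ uniformly over all continuous error distributions. Under Assumption 2 they have rate $\rho_n^*$ over $\Sigma(s)$.*

*(b) Let $e$ be standard normal, let $\xi_n$ be any measurable maps with at most $k_n$ values, and let $\rho_n=o(\rho_n^*)$. Then for large $n$ there are $\sigma_n\in\Sigma(s)$ with $d(\sigma_n)\ge\rho_n$ such that the law of $(\xi_n(X_j),\varepsilon_j)_{j\le n}$ is within total variation distance $o(1)$ of its law in a homoskedastic model. The errors in that model follow a normal scale mixture.*

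For detection functions with a bounded number of values, no test that is valid for unknown $F$ can therefore improve on the rate of $T_n$. Using $k$ groups has the same effect on the rate as multiplying the sample size by $k$, until the rate reaches $n^{-1/4}$.

## 5. Technical details

We first reduce the behaviour of $T_n$ to that of $\Delta$. We then bound $\Delta$ from below for (2.1), and construct scale functions that make it small for a general $\omega$. The positive constants $c$ and $C$ may change from line to line. They do not depend on $n$, $h$, $\omega$ or $\sigma$.

### Residuals

**Lemma 1.** *Let Assumption 1 hold, let $\|r\|_\beta<\infty$ with $\beta>m$, and let $n'/n\to\infty$. Divide $[0,1]^m$ into cubes of side $c_n\asymp n^{-1/(2m)}$. On each cube let $\hat r$ be the least squares polynomial of degree $\lceil\beta\rceil-1$ fitted to the pilot sample. Then Assumption 3 holds.*

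*Proof.* On each cube use the monomials, rescaled to the unit cube, and divide the Gram matrix by $n'c_n^m$. By Assumption 1, the eigenvalues of its expectation are bounded away from zero and infinity. Let $A_n$ be the event that all the empirical matrices have eigenvalues in $[1/C,C]$. For large $C$, Bernstein's inequality gives $P(A_n^c)\le Cc_n^{-m}\exp(-cn'c_n^m)\to0$.

On $A_n$ each cube contains at most $Cn'c_n^m$ pilot points, and $\hat r(x)=\sum_il_i(x)Y_i'$. The weights satisfy $|l_i(x)|\le C/(n'c_n^m)$ and vanish unless $X_i'$ and $x$ share a cube. Condition on the pilot covariates. Since $\hat r$ reproduces polynomials, its bias is uniformly $O(c_n^\beta)=o(n^{-1/2})$. Its variance is at most $C/(n'c_n^m)=o(n^{-1/2})$. Finally, summing over the cubes $K$,
$$\operatorname{Var}\int w\hat r\,dG\le\frac C{n'c_n^m}\sum_K\Big(\int_K|w|\,dG\Big)^2\le\frac C{n'}\int w^2dG.\qquad\square$$

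**Lemma 2.** *Let Assumptions 1–3 hold, let $\omega_n$ be regular, and let $1/L\le\sigma_n\le L$. Write $\Delta_n=\Delta(\omega_n,\sigma_n)$.*

*(a) If $\sqrt n\Delta_n\to\infty$, then $T_n\to\infty$ in probability.*

*(b) If $\sqrt n\Delta_n\to0$ and $\|\sigma_n-\sigma_0\|_\infty\to0$ for a constant $\sigma_0$, then $T_n$ converges in distribution to $\sup|B_0|$.*

*Proof.* We write $W=W_n$, $\sigma=\sigma_n$ and $W_j=W(X_j)$. Let $\bar W$ and $\hat v^2$ be the sample mean and variance of the $W_j$. Lindeberg's condition gives $\hat v\to1$ in probability and $E\max_jW_j^2=o(n)$. Also $\sqrt n\bar W=O_p(1)$.

Conditionally on the pilot sample, let $\mathbb G_n$ denote the empirical process. Let $\hat H$ be the empirical distribution function of the residuals. Then
$$\frac{\hat v}{\sqrt n}\sum_j\hat W_j\mathbf 1[\hat\varepsilon_j\le t]=\mathbb G_n\big(W\mathbf 1[\hat\varepsilon\le t]\big)-\sqrt n\bar W\hat H(t)+\sqrt n\int WF\Big(\frac{t+\hat a}\sigma\Big)dG. \tag{5.1}$$

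By Taylor's formula, the last integral equals
$$\int WF(t/\sigma)\,dG+Z(t)+O\Big(\int|W|\hat a^2dG\Big),\qquad Z(t)=\int W\hat a\,\sigma^{-1}f(t/\sigma)\,dG.$$
The remainder is $o_p(n^{-1/2})$ by Assumption 3. We have $\sup_tZ^2\le\int(Z^2+Z'^2)\,dt$, and $f,f'$ are square integrable. Assumption 3 therefore also gives $E[\mathbf 1_{A_n}\sup_tZ^2]\le C\delta_n/n$. So the last term of (5.1) is $\sqrt n\int WF(t/\sigma)\,dG+o_p(1)$, uniformly in $t$.

For the first term we use the following consequence of Corollary 5.1 in Chernozhukov, Chetverikov and Kato (2014). Suppose a pointwise measurable class has envelope $|W|$, uniform $L_2$ covering numbers at most $C\epsilon^{-4}$ relative to this envelope, and second moments at most $v^2\le1$. Then
$$E\sup|\mathbb G_n|\le C\big\{v+n^{-1/2}(E\max_jW_j^2)^{1/2}\big\}\log(3/v). \tag{5.2}$$
The functions $W\mathbf 1[\hat\varepsilon\le t]$ have covering numbers at most $C\epsilon^{-2}$, because the indicators are nested. Taking $v=1$ shows that the first term of (5.1) is uniformly $O_p(1)$. This proves (a).

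For (b), apply (5.2) to the functions $W\{\mathbf 1[\hat\varepsilon\le t]-\mathbf 1[\sigma_0e\le t]\}$. Their conditional second moments are at most
$$\int W^2\sup_t\Big|F\Big(\frac{t+\hat a}{\sigma}\Big)-F\Big(\frac t{\sigma_0}\Big)\Big|\,dG\le C\int W^2|\hat a|\,dG+C\|\sigma-\sigma_0\|_\infty=o_p(1).$$
Letting $n\to\infty$ and then $v\to0$ shows that their empirical process is uniformly $o_p(1)$. The same bound with $W=1$, together with the Dvoretzky–Kiefer–Wolfowitz (DKW) inequality, gives $\sup_t|\hat H(t)-F(t/\sigma_0)|=o_p(1)$. Hence (5.1) equals, uniformly in $t$,
$$n^{-1/2}\sum_jW_j\{\mathbf 1[\sigma_0e_j\le t]-F(t/\sigma_0)\}+o_p(1).$$
A weighted uniform empirical process converges to $B_0$ if its squared weights have sum tending to one and maximum tending to zero (Koul, 2002, Section 2.2). Applying this conditionally on the covariates proves (b). $\square$

### Detectable alternatives

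**Lemma 3.** *For every $y_0\in[1/L,L]$ there is a function $\Psi$ on $[1/L,L]$ such that*
$$\tfrac12(y-y_0)^2\le\Psi(y)\le\tfrac32(y-y_0)^2$$
*and $|\int W\Psi(\sigma)\,dG|\le C\Delta(\omega,\sigma)$ for all $\omega$ and all $1/L\le\sigma\le L$. The constant does not depend on $y_0$.*

*Proof.* For $i=1,2$ choose a smooth function $\zeta_i$ on $[0,\infty)$ that equals $t^i$ on $[0,1]$ and is constant on $[2,\infty)$. Put
$$q_i(t)=K^i\zeta_i(|t|/K),\qquad\Psi_i(y)=Eq_i(ye).$$
Since $Ee^2=1$, dominated convergence shows that, as $K\to\infty$ and uniformly on $[1/L,L]$,
$$\Psi_1'\to E|e|>0,\qquad\Psi_1''\to0,\qquad\Psi_2'(y)\to2y,\qquad\Psi_2''\to2.$$
Fix $K$ so large that $\Psi_1'\ge c$ and that, for every $y_0$, the function
$$\Psi_2-\{\Psi_2'(y_0)/\Psi_1'(y_0)\}\Psi_1$$
has second derivative in $[1,3]$. Its first derivative vanishes at $y_0$. Subtracting its value at $y_0$ gives $\Psi$.

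Now $q_i(\varepsilon)=q_i(\infty)-\int\mathbf 1[\varepsilon\le t]q_i'(t)\,dt$ and $EW(X)=0$. Therefore
$$\Big|\int W\Psi_i(\sigma)\,dG\Big|\le\Delta(\omega,\sigma)\int|q_i'(t)|\,dt,$$
which gives the bound for $\Psi$. $\square$

The next lemma allows several windows, as needed for Theorem 3.

**Lemma 4.** *Let $Q_1,\dots,Q_p\subset[0,1]^m$ be cubes of side $h$ with disjoint interiors, and let $\omega$ be the sum of the corresponding functions (2.1). Then $\|W\|_\infty\le C(ph^m)^{-1/2}$. For $\sigma\in\Sigma(s)$, $x_i\in Q_i'$ and $y_0\in[1/L,L]$,*
$$\Delta(\omega,\sigma)\ge c(ph^m)^{1/2}\Big\{d^2(\sigma)-Ch^{2s}-C\max_i(\sigma(x_i)-y_0)^2\Big\}.$$

*Proof.* The function $\omega$ is bounded and vanishes outside the cubes. It takes two distinct values on the union of the centres and the union of the surrounds, each of which has probability of order $ph^m$. Hence $\operatorname{Var}\omega(X)\asymp ph^m$, which gives the first claim. Moreover,
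$$E\omega(X)\le ph^m(M-2M)=-Mph^m.$$

Let $z=\sigma-y_0$, and let $P_i$ be its Taylor polynomial of degree $\lceil s\rceil-1$ at $x_i$. Then $|z-P_i|\le Ch^s$ on $Q_i$. All norms on polynomials of degree less than $\ell$ are equivalent, so $\sup_{Q_i}\|\nabla P_i\|^2$ is at most a constant times $h^{-m-2}\int_{Q_i}P_i^2$. Thus, with $C_0$ depending only on $m$ and $\ell$,
$$\sup_{Q_i'}|P_i-z(x_i)|^2\le C_0\theta^2h^{-m}\int_{Q_i}P_i^2\,dx.$$
It follows that
$$\sup_{Q_i'}z^2\le3z^2(x_i)+6C_0\theta^2h^{-m}\int_{Q_i}z^2dx+Ch^{2s}. \tag{5.3}$$

With $\Psi$ from Lemma 3, we have
$$\int\Psi(\sigma)\{\omega-E\omega(X)\}\,dG\ge\frac M2ph^m\int z^2dG+\sum_i\Big\{\frac1{2M}\int_{Q_i}z^2dx-3M^3h^m\sup_{Q_i'}z^2\Big\}.$$
Choose $\theta\le1/2$ with $36M^4C_0\theta^2\le1$. By (5.3), the $i$-th summand is then at least $-Ch^m\{z^2(x_i)+h^{2s}\}$. Also $\int z^2dG\ge d^2(\sigma)$. Divide by the standard deviation of $\omega(X)$ and apply Lemma 3. $\square$

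*Proof of Theorem 1.* Lemma 4 with $p=1$ shows that $\omega_{h_n}$ is regular. The null limit follows from Lemma 2(b).

Let $\sigma_n\in\Sigma(s)$ be any sequence with $d(\sigma_n)\ge\rho_n$, where $\rho_n$ is of larger order than the stated rate. Lemma 4 with $y_0=\sigma_n(x_1)$ gives, for large $n$,
$$\sqrt n\Delta_n\ge c(nh_n^m)^{1/2}\rho_n^2\to\infty.$$
Lemma 2(a) applies. Since the sequence $\sigma_n$ was arbitrary, the power tends to one uniformly. $\square$

### Undetectable alternatives

We will use two elementary inequalities, valid for $\tau\le1$ and $s\le\ell$:
$$|\psi_1\psi_2|_\tau\le2^\ell|\psi_1|_\tau|\psi_2|_\tau,\qquad\|\psi\|_s\le C\tau^{-s}|\psi|_\tau. \tag{5.4}$$

We also need a random function whose value has the same distribution at every point. Let $\phi$ be a smooth function, supported in the open unit ball, with $0\le\phi\le1$ and $\phi(0)=1$. Take a Poisson process of unit intensity on $\mathbb R^m$ and delete every point that has another within distance 2. This is the hard-core process of Matérn (1960). Summing over the remaining points $v$, put
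$$u_0(x)=\sum_v\phi_v(x),\qquad\phi_v(x)=\phi(x/\tau-v).$$
The summands have disjoint supports, so $0\le u_0\le1$ and $|u_0|_\tau\le C$. The distribution of $u_0(x)$ does not depend on $x$ or $\tau$, and its support is $[0,1]$. Write $\mu_i$ for its $i$-th moment.

The values $u_0(x)$ and $u_0(x')$ are independent when $\|x-x'\|>6\tau$. Hence, for all $w\in L_2(G)$ and all $i$,
$$E\Big\{\int w(u_0^i-\mu_i)\,dG\Big\}^2\le\iint_{\|x-x'\|\le6\tau}|w(x)w(x')|\,dG(x)\,dG(x')\le C\tau^m\int w^2dG. \tag{5.5}$$

The following lemma is the main step of the lower bound. Moment matching is a standard device in such arguments (Lepski, Nemirovski and Spokoiny, 1999), and Lazarev and Lieb (2013) solve finitely many nonlinear integral equations by a smooth function. What we need in addition is control of the scale on which the solution oscillates, uniformly in $\omega$.

**Lemma 5.** *For each $J\ge2$ there are constants $\epsilon,c,C>0$ such that, for every $\omega$, some $u\in C^\ell$ satisfies*
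$$|u|_{\epsilon h(\omega)}\le C,\qquad\operatorname{Var}u(X)\ge c,\qquad\int Wu^j\,dG=0\quad(j=1,\dots,J).$$

*Proof.* Put $\kappa=h(\omega)^{m/2}$ and $\tau=\epsilon h(\omega)$, with $\epsilon\le1$ to be chosen. By (2.2) there is a $\psi$ with $|\psi|_1\le1$ and
$$\kappa':=\int W\psi\,dG\ge\kappa/2.$$
By (2.2) and (5.4), $|\int W\psi^l\,dG|\le C\kappa$ for $l\le J$.

Note that $\tau^{m/2}=\epsilon^{m/2}\kappa$. By (5.5) and Chebyshev's inequality, we can fix a realisation of $u_0$ for which
$$\Big|\int w(u_0^i-\mu_i)\,dG\Big|\le C\epsilon^{m/2}\kappa \tag{5.6}$$
holds for all $i\le J^2$ and all $w\in\{1,W,W\psi,\dots,W\psi^J\}$.

For $\gamma\in\mathbb R^J$ with $\|\gamma\|\le1$ define
$$u_\gamma=u_0+\psi\sum_{i=1}^J\gamma_iu_0^{i-1},\qquad\Phi_j(\gamma)=\frac1j\int Wu_\gamma^j\,dG\quad(j=1,\dots,J).$$
Expand $u_\gamma^j$ as a polynomial in $\psi$ and $u_0$, and use (5.6) to replace each $u_0^i$ by $\mu_i$. The term without $\psi$ then vanishes, because $\int W\,dG=0$. The term linear in $\psi$ contributes $\kappa'\sum_i\mu_{i+j-2}\gamma_i$ to $\Phi_j$. The higher powers of $\psi$ contribute $O(\kappa\|\gamma\|^2)$. Thus
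$$\|\Phi(\gamma)-\kappa'\Gamma\gamma\|\le C\kappa\big(\|\gamma\|^2+\epsilon^{m/2}\big),\qquad\Gamma=(\mu_{i+j-2})_{i,j\le J}.$$

The moment matrix $\Gamma$ is positive definite, since the distribution of $u_0(x)$ has infinite support. On the sphere $\|\gamma\|=\gamma_0$ we therefore have
$$\gamma^\top\Phi(\gamma)\ge\kappa\big(c\gamma_0^2-C\gamma_0^3-C\epsilon^{m/2}\gamma_0\big).$$
This is positive if we choose first $\gamma_0$ and then $\epsilon$ small enough, independently of $\omega$. By Brouwer's theorem $\Phi$ has a zero $\gamma$ inside the sphere. Put $u=u_\gamma$.

By (5.4), $|u|_\tau\le C$. Since $\kappa\le1$, (5.6) with $w=1$ gives $\operatorname{Var}u_0(X)\ge\mu_2-\mu_1^2-C\epsilon^{m/2}$. Also $|u-u_0|\le\sqrt J\gamma_0$. So $\operatorname{Var}u(X)\ge c$ when $\gamma_0$ and $\epsilon$ are small. $\square$

*Proof of Theorem 2.* By Assumption 2, every derivative of $y\mapsto F(t/y)$ is bounded on $[1/2,2]$, uniformly in $t$. We take $\sigma_n=1+\lambda_nu$, where $u$ is bounded and $\operatorname{Var}u(X)\ge c$, and where $\lambda_n=\rho_n/\sqrt c$. Then $d(\sigma_n)\ge\rho_n$ and $\sigma_n\to1$ uniformly. By Lemma 2(b), it remains to choose $u$ so that $\sigma_n\in\Sigma(s)$ and $\sqrt n\Delta_n\to0$. We split the indices $n$ according to which summand in (2.3) is larger.

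Suppose first that $\rho_n=o((nh_n^m)^{-1/4})$. Choose $u(x)=c_1x_1+c_2x_1^2$ with $c_1^2+c_2^2=1$ and $\int W_nu\,dG=0$. Its variance is bounded below by Assumption 1, and $\sigma_n\in\Sigma(s)$ for large $n$. Taylor's formula with integral remainder gives
$$F(t/\sigma_n)=F(t)-\lambda_ntf(t)u+\lambda_n^2R_t,\qquad\sup_t|R_t|_1\le C.$$
The first two terms integrate to zero against $W_n$. By (2.2),
$$\Delta_n\le C\lambda_n^2h_n^{m/2}=o(n^{-1/2}).$$

Suppose next that $\rho_n=o(\min\{h_n^s,n^{-\eta}\})$. Take $u$ from Lemma 5, with $(J+1)\eta\ge1/2$. By (5.4), $\|\lambda_nu\|_s\le C\rho_nh_n^{-s}\to0$, so $\sigma_n\in\Sigma(s)$ for large $n$. The Taylor polynomial of $F(t/\sigma_n)$ of degree $J$ in $\lambda_nu$ integrates to zero against $W_n$. Hence
$$\Delta_n\le C\lambda_n^{J+1}=o(n^{-1/2}).\qquad\square$$

*Proof of Corollary 1.* Take $\eta<s/(4s+m)$. The bound in (2.3) is then at least $n^{-s/(4s+m)}$ for every value of $h_n$. With Theorem 1 this proves (a).

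Unless $h_n\asymp n^{-1/(4s+m)}$, the bound is of strictly larger order along a subsequence, and Theorem 2 applied along this subsequence rules out the optimal rate. The relation $h_n\asymp n^{-1/(4s+m)}$ cannot hold for two values of $s$, which proves (b).

In (c), $h_n$ is constant and $\eta$ in Theorem 2 can be taken arbitrarily small. $\square$

### Grouping

*Proof of Theorem 3(a).* Write $k=k_n$, and put $p=k-2$ and $h=\frac12(nk)^{-1/(4s+m)}$. The condition $k\le n^{m/(4s)}$ implies $p\le\lfloor1/h\rfloor^m$ and $h\ge\frac12n^{-1/(4s)}$. Choose cubes as in Lemma 4. The $k$ groups are the $p$ centres, the union of the surrounds, and the remainder.

Let $H_i$ be the distribution function of $\varepsilon$ given $X\in Q_i'$, and let $H$ be its marginal distribution function. Let $\hat H_i$ and $\hat H$ be their empirical versions, and put $\nu_n=(nh^m)^{-1/2}\log n$. Compute $T_n$ from the errors and the function $\omega$ of Lemma 4. We reject if
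$$T_n>b_\alpha\qquad\text{or}\qquad\max_i\|\hat H_i-\hat H\|_\infty>\nu_n.$$

Since $s>m/2$, we have $nh^m\ge c\sqrt n$. So $\omega$ is regular, and with probability tending to one every centre contains at least $cnh^m$ observations. The DKW inequality and a union bound give
$$\max_i\|\hat H_i-H_i\|_\infty+\|\hat H-H\|_\infty\le\nu_n/2$$
with probability tending to one, uniformly in $\sigma$. Under $H_0$ the second criterion is therefore asymptotically never met, and the level tends to $\alpha$ by Lemma 2(b). The test uses only the ranks of the errors, so its level is the same for all continuous error distributions.

Under an alternative with $\max_i\|H_i-H\|_\infty>2\nu_n$, the second criterion is met with probability tending to one. Otherwise, take $\Psi_1$ and $q_1$ from the proof of Lemma 3. By the mean value theorem there are $y_0$ and $x_i\in Q_i'$ with
$$\Psi_1(y_0)=\int q_1\,dH,\qquad\Psi_1(\sigma(x_i))=\int q_1\,dH_i.$$
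Since $\Psi_1'\ge c$ and $q_1$ has bounded variation, $|\sigma(x_i)-y_0|\le C\nu_n$. Moreover $\nu_n=o(h^s)$, because $nh^{m+2s}\ge cn^{1/2-m/(4s)}$. If $d(\sigma)\ge\rho_n$ and $\rho_n/\rho_n^*\to\infty$, Lemma 4 now gives
$$\sqrt n\Delta\ge c(nkh^m)^{1/2}\rho_n^2\asymp(\rho_n/\rho_n^*)^2\to\infty.$$
Lemma 2(a) completes the proof. $\square$

*Proof of Theorem 3(b).* Let $\Pi$ be the orthogonal projection in $L_2(G)$ onto the centred functions of $\xi_n(X)$. Its rank is less than $k$. In this proof $\|\cdot\|$ is the norm of $L_2(G)$. Put $\tau=\epsilon(nk)^{-1/(4s+m)}$ for a small constant $\epsilon$, so that $k\tau^m\le\epsilon^m$.

Apply (5.5) to an orthonormal basis of the range of $\Pi$, and to $w=1$. This gives a realisation $u_0=\sum_v\phi_v$ with
$$\|\Pi u_0^2\|^2\le Ck\tau^m,\qquad\int u_0^2\,dG\ge\mu_2-C\tau^{m/2}.$$
Only finitely many $\phi_v$ meet the unit cube.

We now round as in Beck and Fiala (1981). Consider the vectors $\gamma$ with entries in $[-1,1]$ for which $u=\sum_v\gamma_v\phi_v$ satisfies $\Pi u=0$ and $\int u\,dG=0$. They form a non-empty polytope with at most $k$ equality constraints. At an extreme point, all but at most $k$ entries are $\pm1$. The corresponding $u$ satisfies $|u|_\tau\le C$, and $u^2=u_0^2$ outside a set of probability at most $Ck\tau^m$. Hence, for small $\epsilon$,
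$$\Pi u=0,\qquad\|\Pi u^2\|^2\le Ck\tau^m,\qquad\operatorname{Var}u(X)\ge\mu_2/2.$$
Put $\sigma_n=1+\lambda u$ with $\lambda=(2/\mu_2)^{1/2}\rho_n=o(\tau^s)$. Then $d(\sigma_n)\ge\rho_n$, and $\sigma_n\in\Sigma(s)$ for large $n$.

Let $f_t(x)=f(t/\sigma_n(x))/\sigma_n(x)$ and $\bar f(t)=\int f_t\,dG$. The product of the marginal laws of $\xi_n(X)$ and $\varepsilon$ is their joint law in the homoskedastic model with error density $\bar f$. The chi-squared divergence of the true joint law from this product is
$$\chi^2=\int\frac{\|\Pi f_t\|^2}{\bar f(t)}\,dt.$$
For the normal density and small $\lambda$, we have $\bar f(t)\ge c\exp(-0.6t^2)$. A second-order Taylor expansion in $\lambda u$ gives
$$\|\Pi f_t\|\le C\big\{\lambda^2(k\tau^m)^{1/2}+\lambda^3\big\}\exp(-0.4t^2).$$
Since $\lambda^2\le\tau^{2s}\le\tau^m$ for large $n$, we obtain
$$n\chi^2\le Cnk\tau^m\lambda^4\le C(\rho_n/\rho_n^*)^4\to0.$$
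The divergence for the whole sample is $(1+\chi^2)^n-1$, which tends to zero. So does the total variation distance. $\square$

## 6. Concluding remarks

A detection function need not be correlated with the scale function for the test to work. A single window, placed anywhere, gives a test against all smooth heteroskedasticity. The price of committing to one weight in advance is exactly a halving of the rate exponent, together with the loss of adaptation.

Our results concern rates. We have not optimised the constants in (2.1), and we make no claim about power in small samples. The lower bounds are for deterministic detection functions and groupings; they do not apply to randomised or estimated ones. The pilot sample removes the effect of estimating $r$, whereas residuals computed from the full sample would need a different calibration. Finally, two groups suffice for the optimal rate when $s\le1$, and three suffice for every $s$. We do not know whether the third is necessary when $s>1$.
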